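\documentclass[10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage{sectsty}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\allsectionsfont{\sffamily\mdseries\upshape}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem*{rem}{Remark}

\newcommand{\RRR}{\mathbb{R}}
\newcommand{\EEE}{\mathbb{E}}
\newcommand{\PPP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathds{1}}
\newcommand{\GDS}{\mathrm{GDS}}
\newcommand{\GDSd}{\mathrm{GDS}_\mathrm{d}}
\newcommand{\RG}{\mathcal{R}(G)}

\title{On the optimality of crossing points for equitable scores:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent Many equitable scores used to verify weather forecasts, among them the SEEPS and Gerrity scores, are equivalent to instances of the generalized diagonal score of Taggart and Loveday. Their main theorem says that the expected score is minimized at a \textit{crossing point} of the predictive and climatological distribution functions $F$ and $G$.

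This paper proves the theorem in one paragraph. At each threshold $\theta$, the expected penalty has only two possible values, which up to a common term are $F(\theta)$ and $G(\theta)$. A crossing point is, by definition, a forecast that receives the smaller one. No expected scores are expanded, subtracted or differentiated, and the finiteness hypothesis of the original theorem is not needed. The same two values show that the generalized diagonal score is equitable and proper.
\end{abstract}

\section{Introduction}\label{s:intro}

A forecaster who must report one number, or one category, has to decide how to summarize a predictive distribution. If the report is judged by a scoring function, then the score makes this decision: the best report is the one with least expected penalty. To understand what a score rewards, one needs to identify that report.

In meteorology, scores are often chosen to be \textit{equitable} \citep{gandin1992equitable}, so that no fixed forecast has an advantage over another when the outcome is drawn from climatology. Examples are the score of \citet{gerrity1992note}, the Stable Equitable Error in Probability Space (SEEPS) of \citet{rodwell2010new}, and the diagonal score of \citet{ben2018diagonal}. For the last of these, \citet{ben2021verification} identified the appropriate summary as the place where the predictive and climatological cumulative distribution functions (CDFs) cross.

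\citet{taggart2026equitable} brought these scores into one family, the \textit{generalized diagonal score} (GDS), which allows any climatology and any weighting measure. Their main result, Theorem~3 of that paper, is that crossing points are optimal for the whole family.\footnote{Numbering and descriptions of proofs refer to the version dated 6 August 2026.} They prove it by expanding the expected score into three integrals, recombining these, subtracting the expressions for two forecasts, and finding the sign of the difference.

The aim here is to reach the same conclusion without that calculation. The contributions (Section~\ref{s:optimal}) are the following.
\begin{itemize}
\item We prove the crossing-point theorem directly from the definitions, using one displayed formula and Tonelli's theorem (Theorem~\ref{thm:optimal}).
\item We remove the hypothesis that the expected scores are finite, and treat all intervals at once, so that local and global optimality become a single statement.
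\item We read off the other two theorems of \citet{taggart2026equitable}, on equitability and propriety, from the same formula (Theorem~\ref{thm:proper}).
\end{itemize}

The ingredients are classical. At one threshold the forecaster faces the cost--loss problem \citep{murphy1977value}, and the use of the climatological probability as the optimal cut-off for a binary equitable score is long established \citep[see][]{mason1979reducing}. Proving an inequality for elementary scores and then integrating it is the method of \citet{ehm2016quantiles}. What this paper adds is the observation that, for the GDS, the inequality needed at each threshold is already the definition of a crossing point.

Sections~\ref{s:setting} and~\ref{s:GDS} give the definitions, and Section~\ref{s:discussion} compares the argument with earlier ones, including those for $\Lambda$-quantiles in mathematical finance. All proofs are in the appendix, and none uses a result of \citet{taggart2026equitable}.

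\section{Mathematical setting and notation}\label{s:setting}

The outcome $Y$ takes values in an interval $I\subseteq\RRR$, and $\mathcal{P}$ is the set of Borel probability distributions on $I$, each identified with its right-continuous CDF on $\RRR$. We write $\EEE_F$ and $\PPP_F$ for expectation and probability when $Y$ has distribution $F$, and $\one$ for an indicator. The letter $F$ stands for a predictive distribution and $G$ for the climatological one. Both may have jumps and flat stretches.

For $0<\alpha<1$, put $F^{-1}(\alpha)=\min\{z\in\RRR:F(z)\geq\alpha\}$, so that
\begin{equation}\label{eq:quantile}
F^{-1}(\alpha)\leq z \iff \alpha\leq F(z).
\end{equation}
The levels attained by $G$ form the set $\RG=G(\RRR)\cap(0,1)$. This is a Borel set, since it is obtained from $(0,1)$ by deleting one interval for each jump of $G$.

Levels are weighted by a Borel measure $\mu$ on $(0,1)$, which may have infinite mass. Scores are nonnegative, so their integrals and expectations always exist in $[0,\infty]$. Tonelli's theorem allows the expectation of a nonnegative jointly measurable function to be exchanged with its integral against a $\sigma$-finite measure.\footnote{Every Borel measure that is finite on compact subsets of $(0,1)$ is $\sigma$-finite. For readers whose convention admits other Borel measures, a remark at the end of the appendix shows that the exchanges made here remain valid.}

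\section{The generalized diagonal score}\label{s:GDS}

Given a level $\alpha$ in $(0,1)$ and a threshold $\theta$ in $\RRR$, the elementary score of \citet{ehm2016quantiles} for a real forecast $x$ and observation $y$ is
\begin{equation}\label{eq:elementary}
S_{\alpha,\theta}(x,y)=\alpha\,\one\{x\leq\theta<y\}+(1-\alpha)\,\one\{y\leq\theta<x\}.
\end{equation}
The first term is the cost of a miss and the second is the cost of a false alarm. The GDS pairs each level with the corresponding climatological quantile.

\begin{defn}[\citealp{taggart2026equitable}]\label{def:GDS}
Fix $G$ in $\mathcal{P}$ and the measure $\mu$. The \textit{generalized diagonal score} of a distribution $F$ in $\mathcal{P}$, and its version for a single-valued forecast $x$, are
\begin{align*}
\GDS(F,y)&=\int_{\RG}S_{\alpha,G^{-1}(\alpha)}(F^{-1}(\alpha),y)\,\dd\mu(\alpha),\\
\GDSd(x,y)&=\int_{\RG}S_{\alpha,G^{-1}(\alpha)}(x,y)\,\dd\mu(\alpha).
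\end{align*}
\end{defn}

Lower scores are better, and the dependence on $G$ and $\mu$ is omitted from the notation.

Categorical forecasts are included. If $G$ is concentrated on $\{1,\ldots,N\}$ with positive mass at each point, then the choice $\mu=\sum_{k=1}^{N-1}w_k\delta_{G(k)}$, with point masses of weight $w_k\geq0$, gives
\begin{equation}\label{eq:categorical}
\GDSd(i,j)=\sum_{k=1}^{N-1}w_k\,S_{G(k),k}(i,j).
\end{equation}
For example, SEEPS has $N=3$ and $1/w_k=2G(k)(1-G(k))$.

\section{Optimal forecasts of the generalized diagonal score}\label{s:optimal}

A forecast is called optimal if it minimizes the expected score under the forecaster's predictive distribution $F$. We begin with the main theorem and then turn to forecasts that are themselves distributions.

\subsection{Optimal single-valued and categorical forecasts}

The next definition is the form given by \citet{taggart2026equitable} to the notion of \citet{ben2021verification}.

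\begin{defn}\label{def:crossing}
Let $F,G\in\mathcal{P}$ and let $\chi$ belong to an interval $I_0$. Then $\chi$ is a \textit{crossing point} for $F$ on $I_0$ with respect to $G$ if, for every $\theta$ in $I_0$,
\[
G(\theta)\leq F(\theta)\ \text{ when }\chi\leq\theta,
\qquad
F(\theta)\leq G(\theta)\ \text{ when }\chi>\theta.
\]
\end{defn}

\begin{thm}\label{thm:optimal}
Let $F,G\in\mathcal{P}$, let $I_0$ be any interval, and let $\chi$ be a crossing point for $F$ on $I_0$ with respect to $G$. Then, for every $\mu$,
\[
\EEE_F\GDSd(\chi,Y)\leq\EEE_F\GDSd(x,Y)\qquad\forall x\in I_0.
\]
\end{thm}

Theorem~3 of \citet{taggart2026equitable} is the case where $I_0=[a,b]$ and all the expected scores are finite. Their corollary on global optimality is the case $I_0=I$, again with finite expected scores.

Table~\ref{tab:example} shows why the theorem holds, in an example with three categories. Each threshold divides the possible forecasts into two groups, and the expected penalty is constant on each group. The crossing point is in the cheaper group at both thresholds. It is therefore optimal whatever weights are used in \eqref{eq:categorical}, and in particular for SEEPS. The general proof makes this same comparison.

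\begin{table}[t!]
\renewcommand{\arraystretch}{1.3}
\centering\small
\begin{tabular}{|c|cc|ccc|}
\hline
threshold $\theta$ & $G(\theta)$ & $F(\theta)$ & $x=1$ & $x=2$ & $x=3$\\
\hline
$1$ & $0.70$ & $0.50$ & $0.350$ & $\mathbf{0.150}$ & $\mathbf{0.150}$\\
$2$ & $0.90$ & $0.95$ & $\mathbf{0.045}$ & $\mathbf{0.045}$ & $0.095$\\
\hline
\end{tabular}
\caption{Expected elementary scores $\EEE_F S_{G(\theta),\theta}(x,Y)$ for climatological probabilities $(0.7,0.2,0.1)$ and predictive probabilities $(0.5,0.45,0.05)$. The least score in each row is in bold. The crossing point is $\chi=2$.}
\label{tab:example}
\end{table}

The comparison also gives the exact cost of departing from a crossing point. For finite expected scores, this is a form of the difference formula through which Taggart and Loveday prove their theorem.

\begin{cor}\label{cor:cost}
Under the hypotheses of Theorem~\ref{thm:optimal}, let $x\in I_0$ and let $B$ be the set of $\alpha$ in $\RG$ with $\min(x,\chi)\leq G^{-1}(\alpha)<\max(x,\chi)$. Then
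\[
\EEE_F\GDSd(x,Y)=\EEE_F\GDSd(\chi,Y)+\int_B\big|F(G^{-1}(\alpha))-\alpha\big|\,\dd\mu(\alpha).
\]
\end{cor}

\subsection{Optimal predictive distributions}

A scoring rule is \textit{proper} on a class of distributions if, for each $F$ in the class, reporting $F$ is optimal under $F$. It is \textit{strictly proper} if no other member of the class is optimal.

\begin{thm}\label{thm:proper}
Let $F,\tilde F,G\in\mathcal{P}$. The following hold for every $\mu$.
\begin{enumerate}
\item[(i)] $\EEE_G\GDS(\tilde F,Y)=\int_{\RG}\alpha(1-\alpha)\,\dd\mu(\alpha)$.
\item[(ii)] $\EEE_F\GDS(F,Y)\leq\EEE_F\GDS(\tilde F,Y)$.
\item[(iii)] If the inequalities $F^{-1}(\alpha)\leq G^{-1}(\alpha)$ and $\tilde F^{-1}(\alpha)\leq G^{-1}(\alpha)$ hold for the same levels $\alpha$ in $\RG$, then $\GDS(F,y)=\GDS(\tilde F,y)$ for every $y$.
\end{enumerate}
\end{thm}

By (i), the GDS is equitable as soon as one forecast has finite expected score under $G$, and by (ii) it is proper. Strict propriety fails on any class that contains $G$ and another distribution, by (i), and on any class that contains two distinct distributions related as in (iii). These are the conclusions of Theorems~1 and~2 of \citet{taggart2026equitable}.

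\section{Discussion}\label{s:discussion}

\subsection{Comparison with the original proof}

The original proof starts from the product form
\[
S_{\alpha,\theta}(x,y)=(\one\{y<x\}-\alpha)(\one\{\theta<x\}-\one\{\theta<y\}).
\]
Multiplying out leads to three integrals and brings in the left limit $F(x^-)$, which later cancels. A second calculation subtracts the expected scores of two forecasts, and a third step finds the sign of the result in two cases. The formula \eqref{eq:two values} on which our proof rests is not new: an equivalent expression is the outcome of the first of those calculations, and Taggart and Loveday also use it when proving their Theorem~2(iii). Here it is read directly from \eqref{eq:elementary}. Once $\alpha$ is written as $G(\theta)$, its two cases match the two cases of Definition~\ref{def:crossing}, and the remaining steps are unnecessary.

Comparing before integrating also disposes of questions of convergence. Consider the weight $\dd\mu(\alpha)=\dd\alpha/(\alpha(1-\alpha))$, which Taggart and Loveday use to recover Gringorten's score. If $F=G$ is a normal distribution, then every forecast has expected score $1$, yet the first of the three integrals is
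\[
\int_0^{G(x)}\frac{G(x)-\alpha}{\alpha(1-\alpha)}\,\dd\alpha=\infty.
\]
The expansion must therefore be read with its terms kept under one integral sign. No such care is needed when only nonnegative functions are integrated.

The same weight shows that dropping finiteness enlarges the scope of the theorem. On $I=[0,1]$, take $G(z)=z$ and $F(z)=(1+z)/2$, so that $\chi=0$ is a crossing point. Formula \eqref{eq:two values} gives
\[
\EEE_F\GDSd(x,Y)=\frac{1-x}{2}+\int_0^x\frac{1+\alpha}{2\alpha}\,\dd\alpha.
\]
This equals $1/2$ at the crossing point and is infinite elsewhere, so Theorem~\ref{thm:optimal} applies although the original hypothesis fails.

\subsection{Crossing points and $\Lambda$-quantiles}

A parallel result is known in the theory of risk measures, where the point at which $F$ first crosses a given function $\Lambda:\RRR\to[0,1]$ is called a $\Lambda$-quantile. \citet{bellini2015elicitable} and \citet[Theorem~8]{burzoni2017properties} showed that, for suitable monotone $\Lambda$ crossed exactly once, this point minimizes the expectation of a score that can be written as $\int_\RRR S_{\Lambda(\theta),\theta}(x,y)\,\dd\theta$. \citet[Theorem~6.7 and Remark~6.9]{bellini2026lambda} extend this to measurable $\Lambda$ and note that other scores can be used.

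Burzoni et al.\ compute one-sided derivatives of the expected score by dominated convergence and then use its continuity. That route does not cover weights with atoms, such as those of SEEPS, for which the expected score has jumps. The proof of Theorem~\ref{thm:optimal} needs neither step. It uses only the relation $\alpha=G(\theta)$, so with $\Lambda$ in place of $G$ it also shows that crossing points are optimal for their score.\footnote{The line-by-line comparisons in this section are with Burzoni et al.\ and the August version of Taggart and Loveday. We have not examined the appendix of the latter's December 2026 revision, or the proofs in \citet{ben2021verification} and \citet{bellini2026lambda}.}

\subsection{Summary}

At a threshold $\theta$, the GDS offers the forecaster a choice between the expected penalties $G(\theta)$ and $F(\theta)$, less a common term. Three properties follow.
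\begin{enumerate}
\item Under climatology the two are equal, which is equitability.
\item An honest predictive distribution always receives the smaller, which is propriety.
\item A crossing point receives the smaller throughout its interval, which is Theorem~\ref{thm:optimal}.
\end{enumerate}
Little in the proof is dispensable. The comparison at one threshold is the special case $\mu=\delta_\alpha$ of the theorem, so every proof must establish it, and the only further step taken here is to integrate.

\appendix

\section{Proofs of results}\label{a:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
Fix $\alpha=G(z)$ in $\RG$ and put $\theta=G^{-1}(\alpha)$. Then $\theta\leq z$, so $\alpha\leq G(\theta)\leq G(z)=\alpha$, and hence $\alpha=G(\theta)$. By \eqref{eq:elementary}, a forecast $x\leq\theta$ pays $G(\theta)$ with probability $1-F(\theta)$, and a forecast $x>\theta$ pays $1-G(\theta)$ with probability $F(\theta)$. That is,
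\begin{equation}\label{eq:two values}
\EEE_F S_{\alpha,\theta}(x,Y)=
\begin{cases}
G(\theta)-F(\theta)G(\theta), & x\leq\theta,\\
F(\theta)-F(\theta)G(\theta), & x>\theta.
\end{cases}
\end{equation}
If $\theta\in I_0$, then Definition~\ref{def:crossing} says that $\chi$ receives the smaller of these two values. If $\theta\notin I_0$, then all points of $I_0$ lie on one side of $\theta$ and receive the same value. Either way, $\EEE_F S_{\alpha,\theta}(\chi,Y)\leq\EEE_F S_{\alpha,\theta}(x,Y)$ for every $x$ in $I_0$. Integrate over $\RG$ with respect to $\mu$ and apply Tonelli's theorem.
\end{proof}

The remaining proofs keep the notation $\theta=G^{-1}(\alpha)$, and use the fact that \eqref{eq:two values} holds for every $F$ in $\mathcal{P}$ and every real $x$.

\begin{proof}[Proof of Corollary~\ref{cor:cost}]
The forecasts $x$ and $\chi$ fall in different cases of \eqref{eq:two values} exactly when $\alpha\in B$. The two values differ by $|F(\theta)-\alpha|$, and the value for $\chi$ does not exceed that for $x$. Hence
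\[
\EEE_F S_{\alpha,\theta}(x,Y)=\EEE_F S_{\alpha,\theta}(\chi,Y)+|F(\theta)-\alpha|\,\one\{\alpha\in B\}.
\]
All terms are nonnegative, and we integrate as before.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proper}]
When $F=G$, both values in \eqref{eq:two values} equal $\alpha(1-\alpha)$, and integrating gives (i). By \eqref{eq:quantile}, $F^{-1}(\alpha)\leq\theta$ exactly when $G(\theta)\leq F(\theta)$. So the forecast $F^{-1}(\alpha)$ receives the smaller value in \eqref{eq:two values}, and integrating gives (ii). Part (iii) holds because \eqref{eq:elementary} depends on $x$ only through whether $x\leq\theta$.
\end{proof}

\begin{rem}[Measures that are not $\sigma$-finite]
The exchange of $\EEE_F$ with the integral over $\mu$ is valid for every measure on the Borel sets of $(0,1)$. Fix a forecast, and let $A$ be the set of $\alpha$ in $\RG$ at which the first argument of the elementary score is at most $G^{-1}(\alpha)$. Let $\nu$ be the image of $\alpha\one\{\alpha\in A\}\,\dd\mu(\alpha)$ under $G^{-1}$. For the miss term of \eqref{eq:elementary}, the identity required is
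\[
\EEE_F\,\nu\big((-\infty,Y)\big)=\int_\RRR\PPP_F(Y>\theta)\,\dd\nu(\theta).
\]
Put $J=\{t:\PPP_F(Y>t)>0\}$. Both sides are at least $\PPP_F(Y>t)\,\nu((-\infty,t])$ for each $t$ in $J$, so both are infinite if $\nu((-\infty,t])=\infty$ for some such $t$. Otherwise $\nu$ is $\sigma$-finite on $J$. Restricting $\nu$ to $J$ changes neither side, since $(-\infty,Y)\subseteq J$ almost surely, and Tonelli's theorem applies. For the false alarm term, repeat the argument with weight $1-\alpha$ on $\RG\setminus A$, the rays $[Y,\infty)$ and $[t,\infty)$, and the probability $\PPP_F(Y\leq t)$.
\end{rem}

\end{document}
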